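\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\bn}{\bits^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dchow}{d_{\mathrm{Chow}}}
\newcommand{\chow}{\vec{\chi}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\near}[1]{\langle #1\rangle}

\title{A short solution to the Chow Parameters Problem\\ and an optimal robust version of Chow's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
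A linear threshold function $f:\bn\to\bits$ is determined by its Fourier coefficients of degree at most one. The \emph{Chow Parameters Problem} asks us to recover $f$ from estimates of these $n+1$ numbers. De, Diakonikolas, Feldman and Servedio showed that this can be done to error $\eps$ in time $\tilde O(n^2)\cdot(1/\eps)^{O(\log^2(1/\eps))}$.

We give a short, self-contained proof of their theorem. It rests on one operation: if a weight vector is too long, then a small multiple of it is almost integral, and halving the integer part shortens the vector while leaving the function almost unchanged. The tools are the pigeonhole principle, a second moment computation and Hoeffding's inequality.

The proof also lowers the exponent from $O(\log^2(1/\eps))$ to $O(\log\log(1/\eps))$. This applies to the running time, to the precision required of the input, and to the integer weights needed to approximate a halfspace. For the last two quantities the new exponent is optimal.
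\end{abstract}

\section{Introduction}

\subsection{Background and motivation.}

We attach to each $x\in\bn$ an extra coordinate $x_0=1$, so that $w\cdot x=w_0+w_1x_1+\dots+w_nx_n$ for $w\in\R^{n+1}$. A \emph{linear threshold function} (LTF) is a function $f(x)=\sign(w\cdot x)$, where $\sign(0)=1$. The \emph{Chow vector} of $g:\bn\to\R$ is
\[
\chow_g=\E[g(x)\,x]\in\R^{n+1},
\]
with $x$ uniform, and its entries are the \emph{Chow parameters} of $g$. Chow \cite{Chow} proved that an LTF shares its Chow vector with no other Boolean function. The Chow Parameters Problem is the algorithmic form of this statement: given a vector near $\chow_f$, find weights for an LTF near $f$.

\medskip\noindent\textbf{Prior work.}
The problem has a long history in circuit design, voting theory and learning theory, surveyed in \cite{OS,DDFS}. O'Donnell and Servedio \cite{OS} solved it to error $\eps$ in time $\poly(n)\cdot 2^{2^{\tilde O(1/\eps^2)}}$. De, Diakonikolas, Feldman and Servedio \cite{DDFS}, building on a geometric argument of Goldberg \cite{Goldberg}, reduced the time to $\tilde O(n^2)\cdot(1/\eps)^{O(\log^2(1/\eps))}$. Diakonikolas and Kane \cite{DK} extended the same strategy to polynomial threshold functions, with much weaker bounds. As far as we know, \cite{DDFS} contains the only previous proof of a result of this strength. Recent work on robust learning \cite{DIM} still uses its bounds as a black box.

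\subsection{Our results.}

We reprove the main theorem of \cite{DDFS}, with a better dependence on $\eps$.

\begin{theorem}[Main, informal statement]\label{thm:main}
Given $0<\eps,\delta<1/2$ and a sufficiently accurate estimate of the Chow vector of an LTF $f$, one can compute, in time $\tilde O(n^2)\cdot(1/\eps)^{O(\log\log(1/\eps))}\cdot\log(1/\delta)$, integer weights for an LTF $f^*$ that satisfies $\Pr_x[f(x)\ne f^*(x)]\le\eps$ with probability at least $1-\delta$.
\end{theorem}

The formal statement is Theorem~\ref{thm:formal}. As in \cite{DDFS}, the size of the output gives a bound on integer weights.

\begin{theorem}[Low-weight approximators]\label{thm:lowwt}
For every LTF $f$ and $0<\eps<1/2$ there is a vector $v\in\Z^{n+1}$ with $\|v\|\le\sqrt n\cdot(1/\eps)^{O(\log\log(1/\eps))}$ and $\Pr_x[f(x)\ne\sign(v\cdot x)]\le\eps$.
\end{theorem}

We keep the division made in \cite{DDFS} into a structural result and an algorithm. Nearly all the difficulty lies in the structural result, and that is where our proof is new.

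\subsection{The main structural result.}

Write $\dist(f,g)=\E|f(x)-g(x)|$ and $\dchow(f,g)=\|\chow_f-\chow_g\|$.

\begin{theorem}[Main structural result]\label{thm:struct}
For every LTF $f$, every $g:\bn\to[-1,1]$ and every integer $k\ge64$,
\[
\dist(f,g)\le 2k^{6k}\cdot\dchow(f,g)+6\cdot2^{-k}.
\]
\end{theorem}

If $\dchow(f,g)\le\eta$ with $\eta$ small, then taking the largest $k$ with $k^{-7k}\ge\eta$ gives
\begin{equation}\label{eq:modulus}
\dist(f,g)\le2^{-\Omega(\log(1/\eta)/\log\log(1/\eta))}.
\end{equation}
The bound in \cite[Theorem 7]{DDFS} is $2^{-\Omega(\sqrt[3]{\log(1/\eta)})}$.

\medskip\noindent\textbf{Discussion.}
The proof in \cite{DDFS} first shows that if many points of the cube are near a hyperplane, then almost all of them lie exactly on a second hyperplane. This takes a case analysis on the critical index, the Berry--Esseen theorem, and extensions of two theorems of Goldberg, proved by Cramer's rule and by an inductive rotation of hyperplanes. A second induction then confines the disagreements between $f$ and $g$ to affine subspaces of decreasing dimension, while tracking the mass discarded at each stage. We replace all of these steps by Lemmas~\ref{lem:dirichlet} and~\ref{lem:shrink}, two short statements about a single weight vector.

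Several of our ingredients are known. The plan of running Chow's argument with a better linear form is that of \cite{OS}. Frank and Tardos \cite{FT} reduce weights by writing a multiple of the weight vector as an integer vector plus a small remainder, with bounds that depend on the dimension. Diakonikolas and Kane \cite{DK} also pass to a nearly integral multiple, which they use to find the hypersurfaces for their induction. The first step of Lemma~\ref{lem:dirichlet} is the dissociated set argument of Tao and Vu \cite{TV}, which appears in \cite{DDFS} as well. Its last step uses the Fourier-analytic link between small-ball probabilities and distance to the integer lattice, found in the work of Hal\'asz \cite{Halasz} and of Rudelson and Vershynin \cite{RV}. Our contribution is to combine these into a dimension-free approximation lemma, and to use that lemma to shorten the weight vector directly.

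\subsection{The algorithmic component.}

Let $P_1(a)=\max\{-1,\min\{1,a\}\}$, and for $u\in\R^{n+1}$ let $g_u(x)=P_1(u\cdot x)$.

\begin{theorem}[Algorithmic result]\label{thm:alg}
Let $f:\bn\to\bits$ and $0<\kappa,\delta<1/2$. Given $\kappa$, $\delta$ and a vector $\vec\alpha$ with $\|\vec\alpha-\chow_f\|\le\kappa$, a randomized algorithm using $\tilde O(n^2\kappa^{-4})\log(1/\delta)$ bit operations outputs $v\in\Z^{n+1}$ and an integer $q\ge1$ such that, with probability at least $1-\delta$,
\[
\dchow(f,g_{v/q})\le7\kappa\qquad\text{and}\qquad\|v\|=O(\sqrt n/\kappa^3).
\]
\end{theorem}

Up to constants, this statement, the algorithm and its potential function are those of \cite[Theorem 10]{DDFS}, which is related to the boosting algorithm of \cite{TTV}. We include a full proof. We use the standard view of the update as gradient descent on a smooth convex loss, so that one Taylor estimate replaces the pointwise case analysis of \cite{DDFS}.

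\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes conventions. Section~\ref{sec:overview} explains the idea behind Theorem~\ref{thm:struct}, and Section~\ref{sec:struct} proves it. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}, and Section~\ref{sec:main} deduces Theorems~\ref{thm:main} and~\ref{thm:lowwt}.

\section{Mathematical Preliminaries}\label{sec:prelim}

All norms are Euclidean. In asymptotic bounds, $\log\log(1/\eps)$ is understood to be at least $1$. We write $\near a$ for the distance from $a\in\R$ to the nearest integer, so $\near{a\pm b}\le\near a+\near b$. The functions $x_0,\dots,x_n$ are orthonormal. Hence $\E[(v\cdot x)^2]=\|v\|^2$, and $\|\chow_g\|\le1$ whenever $|g|\le1$.

An event that is invariant under negating all $n+1$ coordinates has the same probability whether $x_0$ is fixed to $1$ or is a uniform random sign. This applies to every event defined in terms of $|w\cdot x|$ and, because $P_1$ is odd, to the event $P_1(w\cdot x)\ne P_1(w'\cdot x)$. For such events we may take $x$ uniform in $\bits^{n+1}$.

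\begin{fact}[Hoeffding's inequality]\label{fact:hoeffding}
If $a,\sigma>0$ and $\|r\|\le\sigma$, then $\Pr[|r\cdot x|>a]\le2\exp(-a^2/(2\sigma^2))$.
\end{fact}

We also use the inequality $\cos a\le e^{-a^2/2}$ for $|a|\le\pi/2$, which follows by integrating $\tan a\ge a$ on $[0,\pi/2)$.

\section{Proof overview of the main structural result}\label{sec:overview}

For $f=\sign(w\cdot x)$ and $|g|\le1$, Chow's argument is the identity
\[
w\cdot(\chow_f-\chow_g)=\E\big[\,|f-g|\cdot|w\cdot x|\,\big].
\]
Scale $w$ so that the $2^{-k}$-quantile of $|w\cdot x|$ is about $1$. The identity then gives $\dist(f,g)=O(\|w\|\cdot\dchow(f,g)+2^{-k})$. The only obstacle is that $w$ may be very long.

Suppose that for some small $t>0$ we have $tw=z+r$, with $z$ a nonzero integer vector and $\|r\|$ tiny. Then $r\cdot x$ is small for almost all $x$. For these $x$, either $z\cdot x=0$, or else $w\cdot x$ is large and has the sign of $z\cdot x$. In both cases, replacing $z$ by $z/2$ does not change $P_1(w\cdot x)$, and it shortens $w$ by a constant factor. We repeat this until $w$ is short. The errors grow geometrically along the way, so their sum is dominated by the last one.

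It remains to find $t$. Dirichlet's pigeonhole argument, applied to all the coordinates, costs a factor exponential in $n$. But since $\Pr[|w\cdot x|<1]\ge2^{-k}$, there are $k$ coordinates that control all the others, and it is enough to apply the pigeonhole principle to these. This makes every coordinate of $r$ small. A second moment computation then makes $\|r\|$ small.

\section{Proof of Theorem~\ref{thm:struct}}\label{sec:struct}

\subsection{A dimension-free Dirichlet lemma.}

\begin{lemma}\label{lem:dirichlet}
Let $k\ge2$ and $L\ge8k$ be integers. Suppose that $\Pr[|w\cdot x|<1]\ge2^{-k}$ and $\|w\|\ge L^{3k}$. Then there is a number $t$ with $1/\|w\|\le t\le1/4$ such that
\[
tw=z+r,\qquad z\in\Z^{n+1},\qquad\|r\|\le\sqrt k/L.
\]
\end{lemma}

\begin{proof}
Take $x$ uniform in $\bits^{n+1}$.

\smallskip\noindent\emph{Step 1: $k$ coordinates control the rest.}
Choose a maximal set $J\subseteq\{0,\dots,n\}$, possibly empty, such that $|\sum_{j\in J}\sigma_jw_j|\ge1$ for every nonzero $\sigma\in\{-1,0,1\}^J$. Once the coordinates of $x$ outside $J$ are fixed, distinct settings of the coordinates in $J$ give values of $w\cdot x$ at least $2$ apart. At most one of these values lies in $(-1,1)$, so $2^{-k}\le2^{-|J|}$, that is, $|J|\le k$. By maximality, each $w_i$ is within $1$ of a $\{-1,0,1\}$-combination of $(w_j)_{j\in J}$. Therefore
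\begin{equation}\label{eq:control}
\near{tw_i}\le t+\sum_{j\in J}\near{tw_j}\qquad\text{for all $i$ and all $t\ge0$.}
\end{equation}

\smallskip\noindent\emph{Step 2: pigeonhole.}
Let $m=2^{k+2}$. Since $4L\cdot(4kL)^km=16L(8kL)^k\le L^{3k}\le\|w\|$, the interval $[0,1/(4L)]$ contains at least $(4kL)^km$ multiples $s$ of $1/\|w\|$. Cut $[0,1)^J$ into at most $(4kL)^k$ cubes of side $1/(4kL)$. There is a set $T$ of $m$ such multiples whose points $(sw_j\bmod1)_{j\in J}$ all lie in one cube. If $t=s-s'>0$ with $s,s'\in T$, then $1/\|w\|\le t\le1/(4L)$, and \eqref{eq:control} gives
\begin{equation}\label{eq:sup}
\near{tw_i}\le\frac1{4L}+\frac k{4kL}=\frac1{2L}\qquad\text{for all $i$.}
\end{equation}

\smallskip\noindent\emph{Step 3: second moment.}
Let $S(x)=\sum_{s\in T}\exp(\sqrt{-1}\,\pi Ls\,w\cdot x)$. When $|w\cdot x|<1$, every term has argument in $[-\pi/4,\pi/4]$, so $|S(x)|^2\ge m^2/2$. Hence
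\[
2m=2^{-k}\cdot\frac{m^2}2\le\E|S(x)|^2=m+\sum_{\substack{s,s'\in T\\ s\ne s'}}\ \prod_{i=0}^n\cos\big(\pi L(s-s')w_i\big).
\]
So for some $t=s-s'>0$ the product is at least $1/m$. By \eqref{eq:sup} we can write $tw=z+r$ with $z\in\Z^{n+1}$ and $|\pi Lr_i|\le\pi/2$ for all $i$. Each $Lz_i$ is an integer, so
\[
\frac1m\le\prod_i|\cos(\pi Ltw_i)|=\prod_i\cos(\pi Lr_i)\le\exp\big(-\pi^2L^2\|r\|^2/2\big).
\]
Thus $L^2\|r\|^2\le2(k+2)(\ln2)/\pi^2\le k$.
\end{proof}

\subsection{Shortening the weight vector.}

For the rest of this section, fix an integer $k\ge64$ and put $W=k^{6k}$.

\begin{lemma}\label{lem:shrink}
If $\Pr[|w\cdot x|<1]\ge2^{-k}$ and $\|w\|>W$, then there is a vector $w'$ with
\[
\|w'\|\le\tfrac34\|w\|\qquad\text{and}\qquad\Pr[P_1(w'\cdot x)\ne P_1(w\cdot x)]\le\|w\|^{-3}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dirichlet} with $L=\lfloor\|w\|^{1/(3k)}\rfloor\ge k^2$ to write $w=(z+r)/t$, and set
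\[
w'=\frac{z/2+r}t=\frac w2+\frac r{2t}.
\]
Since $\|r\|\le1/2$ and $1/t\le\|w\|$, we have $\|w'\|\le\frac34\|w\|$.

Consider a point $x$ with $|r\cdot x|\le1/4$. If the integer $z\cdot x$ is zero, then $w'\cdot x=w\cdot x$. Otherwise $w\cdot x$ and $w'\cdot x$ both have the sign of $z\cdot x$, and both have absolute value at least $1/(4t)\ge1$. In either case $P_1(w'\cdot x)=P_1(w\cdot x)$. By Fact~\ref{fact:hoeffding}, the remaining points have probability at most
\[
2e^{-L^2/(32k)}\le2e^{-kL/32}\le(L+1)^{-9k}\le\|w\|^{-3}.
\]
The middle inequality holds because $L/32\ge10\ln(L+1)$ for $L\ge64^2$.
\end{proof}

\subsection{Completing the proof.}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Write $f(x)=\sign(w\cdot x)$. By increasing $w_0$ slightly, we may assume that $w\cdot x$ never vanishes. Scale $w$ so that the least $a$ with $\Pr[|w\cdot x|\le a]\ge2\cdot2^{-k}$ is $a=1/2$. Then
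\begin{equation}\label{eq:scale}
\Pr[|w\cdot x|<1/2]\le2\cdot2^{-k}\le\Pr[|w\cdot x|<1].
\end{equation}

Starting from $v=w$, apply Lemma~\ref{lem:shrink} to $v$ for as long as $\|v\|>W$. The vectors to which it is applied have norms greater than $W$, and each norm is at most $3/4$ of the one before. So at every stage the set $B=\{x:P_1(v\cdot x)\ne P_1(w\cdot x)\}$ satisfies
\[
\Pr[B]\le W^{-3}\sum_{j\ge0}(3/4)^{3j}\le2W^{-3}\le2^{-k}.
\]
With \eqref{eq:scale} this gives $\Pr[|v\cdot x|<1]\ge2^{-k}$, so the lemma remains applicable. The process ends with $\|v\|\le W$ and $\Pr[B]\le2W^{-3}$.

For this final $v$, every $x\in\bn$ satisfies
\begin{equation}\label{eq:pointwise}
(f(x)-g(x))\,(v\cdot x)\ \ge\ \tfrac12|f(x)-g(x)|-\ind[|w\cdot x|<1/2]-\ind[x\in B]\,(1+2|v\cdot x|).
\end{equation}
For $x\in B$, this follows from $|f-g|\le2$. For $x\notin B$, the sign of $v\cdot x$ is $f(x)$, so the left side equals $|f(x)-g(x)|\cdot|v\cdot x|$. If $|w\cdot x|\ge1/2$ then also $|v\cdot x|\ge1/2$, and if $|w\cdot x|<1/2$ then the right side is at most $0$.

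Taking expectations in \eqref{eq:pointwise} and applying Cauchy--Schwarz on both sides, we get
\[
W\cdot\dchow(f,g)\ \ge\ v\cdot(\chow_f-\chow_g)\ \ge\ \tfrac12\dist(f,g)-2\cdot2^{-k}-\Pr[B]-2W\sqrt{\Pr[B]}.
\]
Since $\Pr[B]+2W\sqrt{\Pr[B]}\le5W^{-1/2}\le2^{-k}$, the theorem follows.
\end{proof}

\section{The Algorithm and its Analysis}\label{sec:alg}

\subsection{The algorithm.}

Let $q=\lceil\sqrt{n+1}/\kappa\rceil$. Start from $u=0$ and repeat the following for at most $\lceil\kappa^{-2}\rceil$ rounds.
\begin{enumerate}
\item By random sampling and rounding, find $d\in\frac1q\Z^{n+1}$ that is within $1/q$ of $\vec\alpha-\chow_{g_u}$ in every coordinate.
\item If $\|d\|\le5\kappa$, stop. Otherwise replace $u$ by $u+d$.
\end{enumerate}
The output is $q$ and the integer vector $v=qu$.

\subsection{Proof of Theorem~\ref{thm:alg}.}

Suppose first that step 1 always succeeds. In a given round, let $\Delta=\chow_f-\chow_{g_u}$. Then $\|d-\Delta\|\le\sqrt{n+1}/q+\kappa\le2\kappa$. So $\|\Delta\|\le7\kappa$ if the algorithm stops in step 2, and $\|\Delta\|>3\kappa$ if it makes an update.

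Let $\Psi(a)=(1+a^2)/2$ for $|a|\le1$ and $\Psi(a)=|a|$ otherwise, and define
\[
\Phi(u)=\E[\Psi(u\cdot x)-f(x)\,(u\cdot x)].
\]
We have $\Phi(0)=1/2$, and $\Phi\ge0$ because $\Psi(a)\ge|a|$. The derivative $\Psi'=P_1$ is $1$-Lipschitz, so $\Psi(a+b)\le\Psi(a)+bP_1(a)+b^2/2$. Each update therefore satisfies
\[
\Phi(u+d)-\Phi(u)\le-d\cdot\Delta+\tfrac12\|d\|^2=\tfrac12\big(\|d-\Delta\|^2-\|\Delta\|^2\big)\le-\tfrac52\kappa^2.
\]
Hence the algorithm stops in step 2 after at most $1/(5\kappa^2)$ updates, and at that point $\dchow(f,g_u)\le7\kappa$. Each update has $\|d\|\le\|\Delta\|+2\kappa\le3$, so $\|v\|\le q/\kappa^2=O(\sqrt n/\kappa^3)$.

To carry out step 1, read each entry of $\vec\alpha$ to within $1/(4q)$, estimate each entry of $\chow_{g_u}$ to within $1/(4q)$, and round the difference to the nearest multiple of $1/q$. For the estimate, take the coordinatewise median of $O(\log(n/(\kappa\delta)))$ empirical means of $g_u(x)\,x$, each over $O(q^2)$ fresh uniform points. By the Chebyshev and Hoeffding inequalities and a union bound, all estimates in all rounds are accurate with probability at least $1-\delta$. Each sample point costs $O(n)$ operations on numbers of $O(\log(n/\kappa))$ bits. Over $O(\kappa^{-2})$ rounds, this is $\tilde O(n^2\kappa^{-4})\log(1/\delta)$ bit operations. \qed

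\section{The Main Results}\label{sec:main}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:lowwt}.}

\begin{theorem}[Main]\label{thm:formal}
There are a function $\kappa(\eps)=\eps^{O(\log\log(1/\eps))}$ and a randomized algorithm with the following guarantee. Its input is $0<\eps,\delta<1/2$ and a vector $\vec\alpha$ with $\|\vec\alpha-\chow_f\|\le\kappa(\eps)$ for some LTF $f$. After $\tilde O(n^2)\cdot\poly(1/\kappa(\eps))\cdot\log(1/\delta)$ bit operations it outputs $v\in\Z^{n+1}$. With probability at least $1-\delta$, we have $\|v\|=O(\sqrt n/\kappa(\eps)^3)$, and the LTF $f^*(x)=\sign(v\cdot x)$ satisfies $\dist(f,f^*)\le\eps$.
\end{theorem}

\begin{proof}
Let $k=\max\{64,\lceil\log_2(14/\eps)\rceil\}$ and $\kappa(\eps)=k^{-7k}$. Run the algorithm of Theorem~\ref{thm:alg} with $\kappa=\kappa(\eps)$, and let $g=g_{v/q}$. When the algorithm succeeds, Theorem~\ref{thm:struct} gives
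\[
\dist(f,g)\le14k^{-k}+6\cdot2^{-k}\le7\cdot2^{-k}\le\eps/2.
\]
Since $f^*=\sign(g)$, we have $|f(x)-g(x)|\ge1$ wherever $f^*(x)\ne f(x)$. Thus $\dist(f,f^*)=2\Pr[f\ne f^*]\le2\,\dist(f,g)\le\eps$.
\end{proof}

This proves Theorem~\ref{thm:main}. Theorem~\ref{thm:lowwt} follows by taking the output of any successful run with $\vec\alpha=\chow_f$.

\subsection{Optimality.}

Using H{\aa}stad's threshold function with large weights \cite{Hastad}, it is shown in \cite[Section 7.2]{DDFS} that $\dchow(f,g)\le\eta$ does not imply any bound of the form $\dist(f,g)\le2^{-\omega(\log(1/\eta)/\log\log(1/\eta))}$. So \eqref{eq:modulus} is tight up to the constant in the exponent, which answers a question in \cite[Section 9]{DDFS}. Likewise, approximating an LTF can require integer weights of size $\Omega(\sqrt n)$, and it can require weights of size $(1/\eps)^{\Omega(\log\log(1/\eps))}$ \cite{Hastad,Servedio}. Each of the two factors in Theorem~\ref{thm:lowwt} thus matches a known lower bound.

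\section{Conclusions and Open Problems}

Chow's original identity gives the optimal robust form of his theorem once the weight vector has been shortened. Two questions from \cite{DDFS,DK} are not settled by our argument.
\begin{itemize}
\item Can the Chow Parameters Problem be solved in time $\poly(n/\eps)$? The lower bounds above concern precision and weight, and both can be written down with few bits.
\item Does a quasi-polynomial version of Theorem~\ref{thm:struct} hold for polynomial threshold functions of fixed degree? Halving the integer part makes sense in that setting, but our proof of Lemma~\ref{lem:dirichlet} depends on linearity.
\end{itemize}

\begin{thebibliography}{DDFS14}

\bibitem[Cho61]{Chow} C.-K. Chow. On the characterization of threshold functions. In \emph{Proc. 2nd Symposium on Switching Circuit Theory and Logical Design}, pages 34--38, 1961.

\bibitem[DDFS14]{DDFS} A. De, I. Diakonikolas, V. Feldman and R. Servedio. Nearly optimal solutions for the Chow Parameters Problem and low-weight approximation of halfspaces. \emph{J. ACM}, 61(2), 2014. Numbering refers to arXiv:1206.0985.

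\bibitem[DIM26]{DIM} I. Diakonikolas, G. Iakovidis and M. Ma. Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.

\bibitem[DK19]{DK} I. Diakonikolas and D. Kane. Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). In \emph{Proc. 51st STOC}, 2019. arXiv:1811.03491.

\bibitem[FT87]{FT} A. Frank and \'E. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7(1):49--65, 1987.

\bibitem[Gol06]{Goldberg} P. Goldberg. A bound on the precision required to estimate a Boolean perceptron from its average satisfying assignment. \emph{SIAM J. Discrete Math.}, 20(2):328--343, 2006.

\bibitem[Hal77]{Halasz} G. Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem[H{\aa}s94]{Hastad} J. H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.}, 7(3):484--492, 1994.

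\bibitem[OS11]{OS} R. O'Donnell and R. Servedio. The Chow Parameters Problem. \emph{SIAM J. Comput.}, 40(1):165--199, 2011.

\bibitem[RV09]{RV} M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.}, 62(12):1707--1739, 2009.

\bibitem[Ser07]{Servedio} R. Servedio. Every linear threshold function has a low-weight approximator. \emph{Computational Complexity}, 16(2):180--209, 2007.

\bibitem[TTV09]{TTV} L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{Proc. 24th CCC}, pages 126--136, 2009.

\bibitem[TV09]{TV} T. Tao and V. Vu. Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Ann. of Math.}, 169(2):595--632, 2009.

\end{thebibliography}

\end{document}
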